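# The Optimal Uniformly Additive Bound on Quantum Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive entropic formula that dominates the coherent information is an upper bound on the quantum capacity. Cross, Li and Smith classified the uniformly additive formulas with any number of auxiliary systems. We determine the best capacity bound that this class contains. Every uniformly additive formula that bounds the quantum capacity of all finite-dimensional channels dominates a member of one explicit three-parameter family, which has four auxiliary systems of unrestricted finite dimension. The family includes the capacity with symmetric side channels, $Q_{ss}$, and can do much better. For every $m$ we give a channel whose quantum capacity it shows to be exactly one, although $Q_{ss}$ and the two-way assisted capacity are at least $m$. We also find the limits of the method. In input dimension $d\ge2$ the optimal bound is at least $Q_{ss}^2/(Q_{ss}+\log d)$, and a sequence of channels meets this estimate to within a constant factor. The optimal bound is also at least half the private capacity, and it strictly exceeds the capacity of the qubit depolarizing channel for error probabilities $0<p\le0.0444$.

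---

A noisy channel $\mathcal N$ is described by an isometry from its input $A$ to an output $B$ and an environment $E$. Its quantum capacity $Q(\mathcal N)$ is the regularization of the coherent information $\max[H(B)-H(E)]$ [1], and the regularization cannot in general be removed [2]. A standard way to bound $Q$ is to find a larger quantity that is additive. The usual candidates are *entropic formulas*

$$f(\mathcal N)=\sup_{\phi_{V_1\dots V_nA}}F(\mathcal N,\phi),$$

where $F$ is a fixed linear combination of entropies of subsets of $V_1\dots V_nBE$. The $V_j$ are called auxiliary variables.

Cross, Li and Smith [3] isolated the mechanism behind the known additivity proofs for such formulas. Start with an input $\phi_{V_1\dots V_nA_1A_2}$ for $\mathcal N\otimes\mathcal M$. A *standard decoupling* makes an input $\tilde\phi$ for $\mathcal N$ by adjoining each of $B_2,E_2$ to one auxiliary variable or discarding it. It makes an input $\hat\phi$ for $\mathcal M$ by doing the same with $B_1,E_1$. The formula is *uniformly additive* if, for one fixed decoupling,

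$$F(\mathcal N\otimes\mathcal M,\phi)\le F(\mathcal N,\tilde\phi)+F(\mathcal M,\hat\phi)$$

for all channels and states. Ref. [3] lists all such formulas for every $n$. The method was later applied to correlation measures [4].

The best bound on $Q$ previously drawn from this class is, to our knowledge, the capacity with symmetric side channels $Q_{ss}$ [5]. It is no larger than the entanglement-assisted quantum capacity $Q_E$ [6], the completely coherent information [3], the bounds from degradable extensions [7], or the potential quantum capacity [8]. It is nevertheless not tight. The coherent information was recently shown to equal the capacity at low noise [9, 10], while symmetric assistance still helps the depolarizing channel there [9].

Since $Q_{ss}$ uses only two auxiliary variables, the classification might contain much better bounds, perhaps even a sequence converging to the capacity. We therefore define

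$$Q_{\rm ua}(\mathcal N)=\inf\{f(\mathcal N):\ f\text{ is uniformly additive and }f(\mathcal M)\ge Q(\mathcal M)\text{ for all channels }\mathcal M\}.$$

The number of auxiliary variables, the decoupling and the coefficients may all be chosen to suit $\mathcal N$. What is $Q_{\rm ua}$?

The answer needs four auxiliary variables $Z_1,\dots,Z_4$. Write $Z_{14}$ for $Z_1Z_4$, and similarly for other sets, and let $g(V)=H(B|V)-H(E|V)$. Define

$$
\begin{aligned}
G_1&=\tfrac12\big[g(Z_{14})+g(Z_{23})\big],\\
G_2&=\tfrac12\big[H(B|Z_1)+H(B|Z_3)-H(E|Z_2)-H(E|Z_4)\big],\\
G_3&=\tfrac12\big[H(E|Z_2)+H(E|Z_4)+H(B|EZ_{124})+H(B|EZ_{234})\big],\\
G_4&=\tfrac12\big[H(BE|Z_{12})+H(BE|Z_{34})\big].
\end{aligned}\tag{1}
$$

Let $\mathcal G(\mathcal N)\subset\mathbb R^4$ be the closure of the set of vectors $(G_1,\dots,G_4)$ generated by states $\phi_{Z_1\dots Z_4A}$. For $c\in\mathbb R^4$ put

$$f_c(\mathcal N)=\sup_\phi\sum_ic_iG_i .$$

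Every $f_c$ is uniformly additive. We prove that $f_c\ge Q$ whenever $\sum_ic_i=1$, whatever the signs of the $c_i$. Conversely, every uniformly additive upper bound on $Q$ is at least one such $f_c$, with the same $c$ for all channels (Theorem C.1). Hence

$$Q_{\rm ua}(\mathcal N)=\inf_{c_1+\dots+c_4=1}f_c(\mathcal N)=\max\{r:\ (r,r,r,r)\in\mathcal G(\mathcal N)\}.\tag{2}$$

The choice $c=(1,0,0,0)$ gives $Q_{ss}$, the choice $(0,\frac12,\frac12,0)$ gives $Q_E$, and $(0,0,0,1)$ gives $\log d_A$.

To interpret Eq. (2), fix one channel use inside a long code. Let $Z_1,Z_2$ be the earlier outputs and environments, and $Z_3,Z_4$ the later ones. Summed over the uses, $G_1$ and $G_2$ give the coherent information of the code, while $G_3$ and $G_4$ give its entropy. For a good code all four therefore average to the rate. The formula for $Q_{ss}$ retains only the first of these relations. That relation, the chain rule applied in two opposite orders, also underlies the recent high-noise bounds of Ref. [10]. The equality of the first two sums is the Csiszár sum identity [11], and imposing such identities on auxiliary variables is a known device for classical broadcast channels [12].

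The additional relations can matter a great deal. We construct channels $\mathcal K_{1,n}$ on $4n+1$ input qubits, for even $n\ge24$, with

$$Q_{ss}(\mathcal K_{1,n})\ge1,\qquad \frac1{4n+2}\le Q_{\rm ua}(\mathcal K_{1,n})\le\frac{216}{n}.\tag{3}$$

For every $m$ we also construct a channel $\mathcal L$ and an explicit $c$ with

$$Q(\mathcal L)=f_c(\mathcal L)=1,\qquad Q_{ss}(\mathcal L)\ge m\tag{4}$$

(Theorem E.1). The capacity of $\mathcal L$ with two-way classical communication is at least $m$ as well. So no bound that also applies to either assisted capacity comes close to Eq. (4). Our channels adapt the retrocorrectable channels of Ref. [13], whose relatives were used to prove nonadditivity in Ref. [14]. Here the data can be unlocked by either of two keys.

Equation (2) also shows what uniform additivity cannot do. For every channel with $d_A\ge2$ and private capacity $P$,

$$\max\left\{\frac{Q_{ss}\,Q_E}{Q_E+\log d_A},\ \frac P2\right\}\le Q_{\rm ua}\le Q_{ss}\tag{5}$$

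(Theorem D.1). Since $Q_E\ge Q_{ss}$, the first term is at least $Q_{ss}^2/(Q_{ss}+\log d_A)$, and Eq. (3) matches this up to a constant factor.

In particular, $Q_{\rm ua}$ vanishes exactly when $Q_{ss}$ does. It is positive for the zero-capacity channels with positive private capacity used in superactivation [15, 16]. By Ref. [17] it is also positive for every qubit-to-qubit channel that is not antidegradable. We further show that $Q_{\rm ua}>Q$ for the depolarizing channel with $0<p\le0.0444$. Thus the low-noise capacity theorem cannot be recovered from uniformly additive bounds valid for all channels, even in the limit of many auxiliary variables.

Several questions remain. As with $Q_{ss}$, the auxiliary dimensions in Eq. (2) are unbounded, so the formula is not an algorithm. We do not know whether all three parameters are needed, whether $Q_{\rm ua}<Q_{ss}$ for any qubit channel, or whether $Q_{\rm ua}$ is itself an assisted capacity.

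## Methods

Label the systems $B_1,E_1,B_2,E_2$ by $1,2,3,4$. A decoupling assigns to each set $J$ of auxiliary variables a *type* $t(J)\subseteq\{1,2,3,4\}$, consisting of the labels of the systems adjoined to members of $J$. Types increase with $J$, and disjoint sets have disjoint types.

For certain types the chain rule splits a two-channel quantity exactly:

$$
\begin{aligned}
H(B_1B_2|V)&=H(B_1|V)+H(B_2|B_1V)&&\text{(type 1)},\\
H(B_1E_1B_2E_2|V)&=H(B_1E_1|V)+H(B_2E_2|B_1E_1V)&&\text{(type 12)},\\
H(B_1B_2|E_1E_2V)&=H(B_1|E_1E_2V)+H(B_2|E_2B_1E_1V)&&\text{(type 124)},\\
g_{\mathcal N\otimes\mathcal M}(V)&=g_{\mathcal N}(E_2V)+g_{\mathcal M}(B_1V)&&\text{(type 14)}.
\end{aligned}
$$

We may exchange the two channels ($1\leftrightarrow3$, $2\leftrightarrow4$), or exchange $B$ with $E$ ($1\leftrightarrow2$, $3\leftrightarrow4$). This gives six quantities that split exactly for two types each. We call these types the *anchors* of the quantity.

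| quantity | $H(B\vert\cdot)$ | $H(E\vert\cdot)$ | $H(BE\vert\cdot)$ | $H(B\vert E\,\cdot)$ | $H(E\vert B\,\cdot)$ | $g(\cdot)$ |
|---|---|---|---|---|---|---|
| anchors | 1, 3 | 2, 4 | 12, 34 | 124, 234 | 123, 134 | 14, 23 |

Consider the decoupling that adjoins system $i$ to $Z_i$. Every term in Eq. (1) sits at an anchor, so

$$G_i(\mathcal N\otimes\mathcal M,\phi)=G_i(\mathcal N,\tilde\phi)+G_i(\mathcal M,\hat\phi),\qquad i=1,\dots,4.\tag{6}$$

This proves that every $f_c$ is uniformly additive.

For the converse we evaluate an arbitrary uniformly additive bound on a noiseless qubit. We round its near-optimal states to an access structure for quantum secret sharing. Given any other channel and any state on $Z_1\dots Z_4A$, we distribute a purifying system according to that access structure. Strong subadditivity then moves every term of the formula to an anchor, leaving a combination of the $G_i$ and one nonnegative term. The appendices give the complete proofs.

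## Appendix A: Notation and Background

All systems are finite dimensional and logarithms are base two. We exclude formulas that are infinite on every channel. Formulas that are uniformly additive under the more general consistent decouplings define no further functions $f$ [3, Theorem H.1], so our results cover them too.

We use strong subadditivity, $H(X|YZ)\le H(X|Y)$, and weak monotonicity, $H(X|Y)+H(X|Z)\ge0$ [18]. For a pure state on $BEVV'$,

$$
\begin{aligned}
H(B|V)&=-H(B|EV'),&H(E|V)&=-H(E|BV'),\\
H(BE|V)&=-H(BE|V'),&g(V)&=-g(V').
\end{aligned}\tag{A1}
$$

*Capacities.* We have $Q_E=\frac12\max I(W;B)$, attained on a pure state $\psi_{WA}$ [6]. By Lemma 1 and Theorem 2 of Ref. [5], $Q_{ss}$ is the supremum over pure states $\psi_{RWW'A}$ of

$$s=\tfrac12[g(W)+g(W')]=-\tfrac12[H(R|BW)+H(R|BW')].\tag{A2}$$

By Eq. (A1), $2s=I(R;B|W)-I(R;E|W)\le I(RW;B)$, so $Q_{ss}\le Q_E$.

*Secret sharing.* An *access structure* $\Gamma$ is an upward closed family of nonempty subsets of $\{1,\dots,n\}$, no two of which are disjoint. For every such $\Gamma$ and every system $R$ there is a channel encoding $R$ into $n$ shares with the following properties [19]. The shares in $J\in\Gamma$ suffice to recover $R$ exactly. The shares in $J\notin\Gamma$ are in a fixed state, independent of the input. By data processing, conditioning on the shares in $J$ is equivalent to conditioning on $R$ in the first case and on nothing in the second.

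*Squashed entanglement.* The quantity $E_{sq}(X;Y)=\inf\frac12I(X;Y|Z)$, with the infimum over extensions, does not increase on average under local operations and classical communication. It satisfies $E_{sq}(X;Y)\ge\max\{0,-H(X|Y)\}$ [20].

*Collision entropy.* Monotonicity of the sandwiched Rényi divergence in its order [21] gives

$$-H(X|Y)_\rho\le\log\operatorname{tr}\big[(\rho_Y^{-1/2}\rho_{XY})^2\big].\tag{A3}$$

Here and below we restrict $Y$ to the support of its marginal.

## Appendix B: General Considerations

We first restate the classification of Ref. [3] (Lemma C.1, Theorem G.1, Eq. (4) and Fig. 5). A uniformly additive formula has the form $F=\sum_JF_J$, where $J$ ranges over all sets of auxiliary variables, including the empty set. Each $F_J$ is a nonnegative combination of the following quantities, evaluated at $V_J$.

| $t(J)$ | generators |
|---|---|
| $\varnothing$ | $H(B\vert\cdot),\ H(E\vert\cdot),\ H(B\vert E\,\cdot),\ H(E\vert B\,\cdot)$ |
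| 1 | $\pm H(B\vert\cdot),\ H(B\vert E\,\cdot),\ H(E\vert B\,\cdot)$ |
| 12 | $\pm H(BE\vert\cdot),\ -H(B\vert\cdot),\ -H(E\vert\cdot)$ |
| 13 | $H(E\vert B\,\cdot),\ -H(B\vert\cdot)$ |
| 14 | $\pm g(\cdot),\ H(E\vert B\,\cdot),\ -H(E\vert\cdot)$ |
| 123 | $\pm H(E\vert B\,\cdot),\ -H(B\vert\cdot),\ -H(E\vert\cdot)$ |
| 1234 | $-H(B\vert\cdot),\ -H(E\vert\cdot),\ -H(B\vert E\,\cdot),\ -H(E\vert B\,\cdot)$ |

The other nine types follow from the two exchanges described in Methods.

**Lemma B.1.** *Every uniformly additive formula can be written as a finite sum*

$$F=\sum_k\lambda_kL_k(V_{J_k}),\qquad\lambda_k\neq0,\tag{B1}$$

*where $L_k$ is one of the six quantities in Methods and has an anchor $a_k$ such that*

- *$t(J_k)\subseteq a_k$ if $\lambda_k>0$;*
- *$t(J_k)\supseteq a_k$ if $\lambda_k<0$;*
- *$t(J_k)=a_k$ if $L_k=g$.*

*Proof.* Comparing the two tables shows that each listed generator has this property. Both exchanges preserve it. ∎

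**Lemma B.2.** *The set $\mathcal G(\mathcal N)$ is compact and convex, contains $0$, and satisfies $\mathcal G(\mathcal N^{\otimes n})=n\,\mathcal G(\mathcal N)$. Moreover,*

$$\inf_{\sum_ic_i=1}f_c(\mathcal N)=\max\{r:(r,r,r,r)\in\mathcal G(\mathcal N)\}.$$

*Proof.* The $G_i$ are bounded in terms of $d_B$ and $d_E$. To mix two states, copy a classical label into all four $Z_i$. Every term in Eq. (1) is conditioned on a copy, so the vectors mix linearly. A pure input with trivial auxiliary variables gives $0$. Equation (6) and product inputs give $\mathcal G(\mathcal N\otimes\mathcal M)=\mathcal G(\mathcal N)+\mathcal G(\mathcal M)$, and convexity gives the statement about tensor powers.

Let $r_*\ge0$ be the maximum in the statement. Clearly $f_c\ge r_*$ when $\sum_i c_i=1$. If $r>r_*$, strict separation gives a vector $c$ with $r\sum_ic_i>f_c(\mathcal N)\ge0$. So $\sum_ic_i>0$, and after normalization $f_c(\mathcal N)<r$. ∎

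We will use two further expressions. Let $R$ purify $Z_1\dots Z_4A$, and put

$$e=\tfrac12[H(E|Z_2)+H(E|Z_4)].$$

Then Eq. (A1) gives

$$G_2+G_3=\tfrac12[I(R;B|Z_1)+I(R;B|Z_3)],\qquad e=\tfrac12I(E;BZ_1Z_3R|Z_2)\ge0.\tag{B2}$$

## Appendix C: Four Auxiliary Variables Suffice

Let $\mathrm{id}$ be the noiseless qubit channel. Let $\mathcal Z$ be the channel with one-dimensional input whose isometry prepares an ebit on $BE$.

**Theorem C.1.** *For a uniformly additive formula $f$, the following are equivalent.*

1. *$f(\mathcal N)\ge Q(\mathcal N)$ for all channels $\mathcal N$.*
2. *$f(\mathrm{id})\ge1$ and $f(\mathcal Z)\ge0$.*
3. *There is $c\in\mathbb R^4$ with $\sum_ic_i=1$ such that $f(\mathcal N)\ge f_c(\mathcal N)$ for all channels $\mathcal N$.*

*Consequently Eq. (2) holds.*

The proof rests on two lemmas. The first supplies points of $\mathcal G(\mathcal N)$.

**Lemma C.2.** *Let $\psi_{RWW'A}$ be pure, let $s$ be as in Eq. (A2), and put*

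$$h=\tfrac12[H(BE|W)+H(BE|W')],\qquad\delta=\tfrac12[I(E;W)+I(E;W')].$$

*If $s\ge0$, then $\mathcal G(\mathcal N)$ contains*

$$(s,\ s-\delta,\ x+\delta,\ z)\tag{C1}$$

*for $(x,z)=(s,s)$. If $0<s<h$, it contains these vectors for all $(x,z)$ in a neighborhood of $(s,s)$.*

*Proof.* Weak monotonicity gives

$$2(h-s)=[H(E|BW)+H(E|W')]+[H(E|BW')+H(E|W)]\ge0.$$

Put $W$ in $Z_1$ and $W'$ in $Z_3$. Share $R$ among the four variables using one of the access structures below. None contains a singleton, $14$ or $23$, so $G_1=s$ and $G_2=s-\delta$ in every case. Equation (A1) gives the remaining coordinates.

| sets that recover $R$ | $x=G_3-\delta$ | $z=G_4$ |
|---|---|---|
| none | $h$ | $h$ |
| all sets of size at least three | $-s$ | $h$ |
| those sets and $12$ | $-s$ | $0$ |
| supersets of $12$, averaged with supersets of $34$ | $(h-s)/2$ | $0$ |

By convexity, Eq. (C1) lies in $\mathcal G(\mathcal N)$ throughout the quadrilateral with these vertices. If $h=0$, then $s=0$ and we are done. Otherwise its section at $z=s$ is

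$$-s\le x\le s+\frac{(h-s)^2}{2h}.$$

This section contains $x=s$. The point $(s,s)$ is interior to the quadrilateral when $0<s<h$. ∎

The second lemma extracts an access structure from a formula. Call a term of Eq. (B1) a *signal term* if $L_k$ is $H(B|\cdot)$, $H(B|E\,\cdot)$, $H(BE|\cdot)$ or $g$. On $\mathrm{id}$, these four quantities equal $H(A|\cdot)$ and the other two vanish. Every anchor of a signal term contains exactly one of the labels $1,3$.

**Lemma C.3.** *For $F$ as in Eq. (B1), there is an access structure $\Gamma$ on the auxiliary variables such that*

- *$J\in\Gamma$ whenever $t(J)$ contains both $1$ and $3$;*
- *$J\notin\Gamma$ whenever $t(J)$ contains neither;*
- *$\sum_{k\ \rm signal}\lambda_k\epsilon(J_k)\ge f(\mathrm{id})$, where $\epsilon(J)=-1$ for $J\in\Gamma$ and $\epsilon(J)=1$ otherwise.*

*Proof.* Take any input $\phi$ for $\mathrm{id}$ and let $y_J=H(A|V_J)\in[-1,1]$. Choose $u$ uniformly from $[-1,1]$. Let $J\in\Gamma_u$ in the following three cases:

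- $t(J)$ contains both $1$ and $3$;
- $t(J)$ contains $1$ but not $3$, and $y_J<u$;
- $t(J)$ contains $3$ but not $1$, and $y_J<-u$.

Strong subadditivity makes $\Gamma_u$ upward closed. Two disjoint members $J,K$ would have disjoint types, so one would fall in the second case and the other in the third. Then $y_J+y_K<0$, contradicting weak monotonicity. Thus $\Gamma_u$ is an access structure with the first two properties.

Consider a signal term. If $t(J_k)$ contains exactly one of $1,3$, then $\mathbb E_u\,\epsilon(J_k)=y_{J_k}$. If it contains neither, it cannot contain $a_k$, so $\lambda_k>0$, while $\epsilon(J_k)=1\ge y_{J_k}$. If it contains both, it cannot be contained in $a_k$, so $\lambda_k<0$, while $\epsilon(J_k)=-1\le y_{J_k}$. Therefore

$$\mathbb E_u\sum_{k\ \rm signal}\lambda_k\epsilon(J_k)\ge\sum_{k\ \rm signal}\lambda_ky_{J_k}=F(\mathrm{id},\phi).$$

There are finitely many access structures with the first two properties. One that maximizes the sum has value at least $F(\mathrm{id},\phi)$ for every $\phi$. ∎

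*Proof of Theorem C.1.* Clearly 1 implies 2.

*Sufficient conditions (3 implies 1):* Apply Lemma C.2 with $W,W'$ trivial and an input that maximizes the coherent information. Then $\delta=0$, and $s\ge0$ is the coherent information of the channel. Hence $(s,s,s,s)\in\mathcal G(\mathcal N)$ and $f_c(\mathcal N)\ge s$. Applying this to $\mathcal N^{\otimes n}$ and using additivity gives $f_c\ge Q$.

*Necessary conditions (2 implies 3):* Fix the decomposition (B1) and the access structure $\Gamma$ of Lemma C.3. Take any channel $\mathcal N$ and any state on $Z_1\dots Z_4A$, purified by $R$.

We construct an input for $F$. Put $Z_i$ in the auxiliary variable to which the decoupling adjoins system $i$. If the decoupling discards that system, discard $Z_i$. Then share $R$ according to $\Gamma$. Conditioning on $V_J$ is now equivalent to conditioning on $Z_{t(J)}R_J$, where $R_J=R$ for $J\in\Gamma$ and $R_J$ is trivial otherwise.

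We bound each term from below. For a signal term, Lemma B.1 and strong subadditivity give

$$\lambda_kL_k(Z_{t(J_k)}R_{J_k})\ge\lambda_kL_k(Z_{a_k}R_{J_k}).$$

A term with $L_k=H(E|\cdot)$ is at least $\lambda_kH(E|Z_{a_k})$. For $\lambda_k<0$ this follows by removing conditioning. For $\lambda_k>0$ we have $t(J_k)\subseteq a_k\subseteq\{2,4\}$, so $J_k\notin\Gamma$, and it follows by adding conditioning.

A term with $L_k=H(E|B\,\cdot)$ is at least $\lambda_kH(E|BZ_{a_k}R)$. For $\lambda_k>0$ this follows by adding conditioning. For $\lambda_k<0$ we have $t(J_k)\supseteq a_k\supseteq\{1,3\}$, so $J_k\in\Gamma$, and it follows by removing conditioning.

Repeat the construction with $Z_1\leftrightarrow Z_3$ and $Z_2\leftrightarrow Z_4$, and average the two lower bounds on $f(\mathcal N)$. This exchange swaps the two anchors of each quantity. By Eqs. (1) and (A1), the averaged expression multiplying $\lambda_k$ is as follows.

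| $L_k$ | $J_k\notin\Gamma$ | $J_k\in\Gamma$ |
|---|---|---|
| $g(\cdot)$ | $G_1$ | $-G_1$ |
| $H(B\vert\cdot)$ | $G_2+e$ | $-G_3+e$ |
| $H(B\vert E\,\cdot)$ | $G_3-e$ | $-G_2-e$ |
| $H(BE\vert\cdot)$ | $G_4$ | $-G_4$ |
| $H(E\vert\cdot)$ | $e$ | $e$ |
| $H(E\vert B\,\cdot)$ | $-e$ | $-e$ |

Summing over $k$ gives

$$f(\mathcal N)\ge\sum_ic_i'G_i+\kappa e,$$

where $c'$ and $\kappa$ depend on neither the channel nor the state. From the table and Lemma C.3,

$$\sum_ic_i'=\sum_{k\ \rm signal}\lambda_k\epsilon(J_k)\ge f(\mathrm{id})\ge1.$$

The coefficient of $e$ in each row is the value of that quantity on $\mathcal Z$. Hence $\kappa=f(\mathcal Z)\ge0$. Since $e\ge0$, we may drop $\kappa e$ and optimize over the state to obtain $f\ge f_{c'}$. Finally $f_{c'}\ge0$, so dividing $c'$ by $\sum_ic'_i\ge1$ preserves the inequality. This proves 3.

Each $f_c$ is itself uniformly additive, so Eq. (2) follows from Lemma B.2. ∎

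## Appendix D: Limits of Uniformly Additive Bounds

**Theorem D.1.** *Let $\mathcal N$ have input dimension $d_A\ge2$.*

*(a) We have $\dfrac{Q_{ss}Q_E}{Q_E+\log d_A}\le Q_{\rm ua}\le Q_{ss}$.*

*(b) We have $Q_{\rm ua}\ge P/2$.*

*(c) Suppose that $Q=0$, or that some input $\rho$ to $\mathcal N^{\otimes n}$, for some $n$, has coherent information $nQ$ and entropy $H(\rho)>nQ$. Then $Q_{\rm ua}=Q$ if and only if $Q_{ss}=Q$.*

*Proof.* (a) The upper bound is the case $c=(1,0,0,0)$. For the lower bound we may assume $Q_{ss}>0$, so that $Q_E>0$.

Take a pure state $\psi_{WA}$ attaining $Q_E$. Put $W$ in $Z_2$ and leave the other variables trivial. Equations (A1) and (B2) give $G_1=G_4=G_2+G_3=0$, and

$$G_2=H(B)-\tfrac12[H(E|W)+H(E)]=\tfrac12I(W;B).$$

Thus $(0,Q_E,-Q_E,0)\in\mathcal G(\mathcal N)$.

For any state in Eq. (A2) with $s\ge0$, Lemma C.2 gives the point $(s,s-\delta,s+\delta,s)$. Mix the two points with weights proportional to $\delta$ and $Q_E$, respectively. All four coordinates of the mixture equal $sQ_E/(Q_E+\delta)$. Data processing and weak monotonicity give

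$$\delta\le\tfrac12[I(A;W)+I(A;W')]\le H(A)\le\log d_A.$$

Now let $s\to Q_{ss}$.

For the remaining parts we use two placements of a pure state $\psi_{RWW'A}$, with $R$ discarded. Placing $(W,W')$ in $(Z_1,Z_3)$ gives $G_2=s-\delta\le s$. Placing them in $(Z_4,Z_2)$ gives $G_2=s+\frac12[I(B;W)+I(B;W')]\ge s$. Both give $G_1=s$ and $G_4=h$. A suitable mixture therefore has

$$G_1=G_2=s,\qquad G_4=h.\tag{D1}$$

(b) We use the purified private ensembles of Ref. [16]. Private codes approaching capacity give ensembles $\{p_x,\rho_x\}$ on $A^n$ for which $H(X)$ and $I(X;B^n)$ are $nP+o(n)$, while $I(X;E^n)=o(n)$. Then $I(X;A^n)=nP+o(n)$ too.

Take $\psi=\sum_x\sqrt{p_x}\,|x\rangle_R|x\rangle|\psi_x\rangle$, where $\psi_x$ purifies $\rho_x$. Let $W$ consist of the second copy of $x$ and the purifying system, and let $W'$ be trivial. Then

$$s=\tfrac12[I(X;B^n)-I(X;E^n)],\qquad h=\tfrac12I(X;A^n),$$

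and both are $nP/2+o(n)$. Also $I(R;B^n)=I(X;B^n)$ and $I(R;B^n|W)=I(X;A^n)-I(X;E^n)$. By Eq. (B2), both placements have $G_2+G_3=nP+o(n)$.

All four coordinates of the mixture (D1) are therefore $nP/2+o(n)$. Dividing by $n$ and using Lemma B.2 gives $\frac P2(1,1,1,1)\in\mathcal G(\mathcal N)$.

(c) If $Q_{ss}=Q$, the claim follows from $Q\le Q_{\rm ua}\le Q_{ss}$. Suppose $Q_{ss}>Q$. If $Q=0$, part (a) gives $Q_{\rm ua}>0$.

Otherwise replace $\mathcal N$ by $\mathcal N^{\otimes n}$, which multiplies all three quantities by $n$. Now $\rho$ has coherent information $Q$ with $0<Q<H(\rho)$. Lemma C.2 with trivial $W,W'$ gives $(Q,Q,x,z)\in\mathcal G$ for all $(x,z)$ near $(Q,Q)$. Equation (D1) gives a point $(s,s,x_0,z_0)\in\mathcal G$ with $s>Q$. For small $\eta>0$ set

$$r=\eta s+(1-\eta)Q,\qquad x=\frac{r-\eta x_0}{1-\eta},\qquad z=\frac{r-\eta z_0}{1-\eta}.$$

Then $(x,z)$ is near $(Q,Q)$, and the mixture with weights $1-\eta$ and $\eta$ is $(r,r,r,r)$. Hence $Q_{\rm ua}\ge r>Q$. ∎

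**Corollary D.2.** *Let $\mathcal D_p$ be the qubit depolarizing channel with total Pauli error probability $0<p\le0.0444$. Then $Q_{\rm ua}(\mathcal D_p)>Q(\mathcal D_p)$.*

*Proof.* Theorem 1 of Ref. [9] states that in this range the maximally mixed input attains $Q(\mathcal D_p)=1-h_2(p)-p\log3<1$, where $h_2$ is the binary entropy. Proposition 5 there states that the coherent information of $\mathcal D_p\otimes\mathcal A$ exceeds $Q(\mathcal D_p)$, where $\mathcal A$ is amplitude damping with probability $1/2$.

The channel $\mathcal A$ equals its complement, so $Q_{ss}(\mathcal A)=0$. Additivity gives $Q_{ss}(\mathcal D_p)=Q_{ss}(\mathcal D_p\otimes\mathcal A)>Q(\mathcal D_p)$. Apply Theorem D.1(c). ∎

## Appendix E: Channels with Two Keys

The input of $\mathcal K_{m,n}$ consists of a data register $D$ of $m$ qubits and $4m$ control registers $C_1,\dots,C_{2m},C'_1,\dots,C'_{2m}$ of $n$ qubits each. We write $C$ for all the controls together.

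A seed $\theta$ specifies independent, uniformly random Pauli strings $\pi_j,\pi'_j\in\{\mathsf I,\mathsf X,\mathsf Y,\mathsf Z\}^{\otimes n}$, one for each control register. For $k,k'\in\{0,1\}^{2m}$, let $\Pi_{kk'}$ project onto the joint eigenspace with $\pi_j=(-1)^{k_j}$ and $\pi_j'=(-1)^{k'_j}$. Put

$$\sigma_k=\bigotimes_{i=1}^m\mathsf X^{k_{2i-1}}\mathsf Z^{k_{2i}},\qquad U_\theta=\sum_{k,k'}\sigma_k\otimes|k\oplus k'\rangle\otimes\Pi_{kk'} .$$

The first two factors form $B$, which has $3m$ qubits. The controls go to $E$. The seed is announced to both parties, so the full isometry is $\sum_\theta\sqrt{p_\theta}\,|\theta\rangle|\theta\rangle\otimes U_\theta$, where $p_\theta$ is uniform. Thus the data are encrypted with $k$, and the output is such that either $k$ or $k'$ will decrypt them.

The channel $\mathcal L_{m,n}$ has input $\mathbb C^2\oplus DC$, the same seed and output space, and environment $E_0\oplus C$. On the second summand it acts by $U_\theta$. On the first it places the input in the first qubit of $B$, and maximally entangles the other $3m-1$ qubits of $B$ with $E_0$.

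**Theorem E.1.** *Let $m\ge1$, and let $n$ be even and large enough that $\mu=3\cdot16^m/(2n)\le1$. Put $c=\big(0,\frac{1+\mu}2,\frac{1-\mu}2,0\big)$. Then*

$$f_c(\mathcal K_{m,n})\le\mu(7m+2),\qquad f_c(\mathcal L_{m,n})\le\max\{1,\ \mu(7m+2)\}.$$

*For both channels, $Q_{ss}$ and the two-way assisted quantum capacity are at least $m$.*

Taking $m=1$ and using Theorem D.1(a) gives Eq. (3). The channel $\mathcal L_{m,n}$ transmits one qubit perfectly, so any $n$ with $\mu(7m+2)\le1$ gives Eq. (4). For $m\ge2$ this also shows that Theorem D.1(c) fails without its hypothesis.

The idea of the proof is that a system correlated with the output must be highly entangled with the controls, and $G_2$ charges for that entanglement. We first quantify the entanglement. The relation between collision entropy, random measurements and recovery of a maximally entangled state that we use is from Ref. [22].

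**Lemma E.2.** *Let $X$ consist of $2\ell$ qubits, let $d=4^\ell$, and put $w=d^{-1}\operatorname{tr}[(\phi_Y^{-1/2}\phi_{XY})^2]$. Then $E_{sq}(X;Y)_\phi\ge\ell w-2$.*

*Proof.* The operator $K=\phi_Y^{-1/2}\phi_{XY}\phi_Y^{-1/2}$ is positive and satisfies $\operatorname{tr}_XK=1_Y$. So $\omega\mapsto(\operatorname{tr}_Y[K\omega])^T$ is a channel from $Y$ to a copy of $X$. Applying it to $\phi$ gives overlap $d^{-1}\operatorname{tr}[K\phi]=w$ with the maximally entangled state $\Phi$. By Eq. (A3), $w\ge d^{-2}$. Twirling with local unitaries $u\otimes\bar u$ produces

$$p\,\Phi+(1-p)\frac{1}{d^2},\qquad p=\frac{w-d^{-2}}{1-d^{-2}}\ge w-16^{-\ell}.$$

Both parties now measure their first $\ell$ qubits in the computational basis. The outcomes agree with probability $p+q$, where $q=(1-p)2^{-\ell}$. In that event the other $\ell$ pairs are maximally entangled with weight $p/(p+q)$ and maximally mixed with weight $q/(p+q)$. This state has marginal entropy $\ell$ and joint entropy at most $1+2\ell q/(p+q)$. Therefore

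$$E_{sq}(X;Y)\ge(p+q)(\ell-1)-2\ell q\ge\ell w-\ell16^{-\ell}-\ell2^{-\ell}-1\ge\ell w-2.\qquad∎$$

*Proof of Theorem E.1.*

*Assisted capacities:* Maximally entangle $D$ with $R$, the unprimed controls with $W$, and the primed controls with $W'$. A receiver holding $W$ measures the $\pi_j^T$, learns $k$, and undoes $\sigma_k$. A receiver holding $W'$ learns $k'$, obtains $k$ from $k\oplus k'$, and does the same. Hence $s\ge m$ in Eq. (A2). With two-way communication the sender keeps $W$, is told $\theta$, and returns $k$. These strategies also work for $\mathcal L_{m,n}$.

*Reduction to one side system:* The seed contributes $H(\theta)$ to the conditional entropies of both output and environment, and these contributions cancel in each $G_i$. So $G_i$ is the average of its values for the isometries with fixed seed. From now on $B$ and $E$ do not include the seed.

Let $R$ purify $Z_1\dots Z_4A$ and put $Y=Z_1Z_3R$. Since $\log d_B=3m$, Eq. (B2) gives

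$$G_2+G_3\le3m-H(B|Y),\qquad G_2\le3m-e\le3m-E_{sq}(E;BY).$$

As $\sum_ic_iG_i=\frac{1-\mu}2(G_2+G_3)+\mu G_2$, it suffices to bound

$$\Psi(\phi_{AY})=\mathbb E_\theta\Big\{\tfrac{1-\mu}2\,[3m-H(B|Y)]+\mu\,[3m-E_{sq}(E;BY)]\Big\}\tag{E1}$$

for every state $\phi_{AY}$.

*The channel $\mathcal K_{m,n}$:* Put $\mathcal E=E_{sq}(C;Y)_\phi$, and write $N(T)=\operatorname{tr}[(\phi_Y^{-1/2}T)^2]$ for Hermitian $T$. Expand the output $\rho_{BY}$ in Pauli strings $\tau$ on $B$. Equation (A3) becomes

$$3m-H(B|Y)\le\log\sum_\tau N\big(\operatorname{tr}_B[\tau\rho_{BY}]\big).\tag{E2}$$

The identity contributes $1$. Strings that are not diagonal on the register $k\oplus k'$ contribute $0$.

The contributing strings have the form $\tau=\sigma\otimes\mathsf Z^v$, with $\sigma$ a Pauli string on $D$ and $v\in\{0,1\}^{2m}$. Define $u\in\{0,1\}^{2m}$ by $\sigma_k^\dagger\sigma\sigma_k=(-1)^{u\cdot k}\sigma$. The map $\sigma\mapsto u$ is a bijection, and

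$$U_\theta^\dagger\,\tau\,U_\theta=\sigma\otimes\bigotimes_j\pi_j^{\,u_j\oplus v_j}\otimes\bigotimes_j(\pi'_j)^{v_j}.$$

Let $S$ be the set of control registers with exponent one. It is nonempty unless $\tau$ is the identity. As $\theta$ varies, the operator on these registers $C_S$ is a uniformly random Pauli string. Let $d_S$ be the dimension of $C_S$ and put $T=\operatorname{tr}_D[\sigma\,\phi_{DC_SY}]$. Orthogonality of Pauli strings gives

$$\mathbb E_\theta\,N\big(\operatorname{tr}_B[\tau\rho_{BY}]\big)=\frac{N(T)}{d_S}\le\frac{N(\phi_{C_SY})}{d_S}\le\frac{2(\mathcal E+2)}n .$$

For the first inequality, $-\phi_{C_SY}\le T\le\phi_{C_SY}$. Conjugate by $\phi_Y^{-1/4}$, and use the fact that $-M\le M'\le M$ implies $\operatorname{tr}M^2-\operatorname{tr}M'^2=\operatorname{tr}[(M-M')(M+M')]\ge0$. The second inequality is Lemma E.2 with $\ell=|S|n/2$, together with $E_{sq}(C_S;Y)\le\mathcal E$.

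There are fewer than $16^m$ such nonidentity strings. Concavity of the logarithm in Eq. (E2) and $\log(1+x)\le\frac32x$ now give

$$\mathbb E_\theta[3m-H(B|Y)]\le\frac{3\cdot16^m}{n}(\mathcal E+2)=2\mu(\mathcal E+2).\tag{E3}$$

For the second term of Eq. (E1), fix $\theta$. Every extension $V$ of $\rho_{BEY}$ comes from an extension of $\phi_{AY}$, since $U_\theta$ is an isometry. Purify it with $V'$. The dimensions of $B$ and $D$ give

$$H(E|V)\ge H(A|V)-3m\ge H(C|V)-4m,$$

and likewise for $V'$. By weak monotonicity,

$$I(E;BY|V)=H(E|V)+H(E|V')\ge I(C;Y|V)-8m\ge2\mathcal E-8m .$$

Thus $E_{sq}(E;BY)\ge\mathcal E-4m$. Together with Eq. (E3), this gives

$$\Psi\le\mu(\mathcal E+2)+\mu(7m-\mathcal E)=\mu(7m+2).$$

*The channel $\mathcal L_{m,n}$:* Let $\phi^0,\phi^1$ be the normalized projections of $\phi_{AY}$ onto the two input summands, with probabilities $p_0,p_1$. The summands are mapped to orthogonal subspaces of $E$. So $\rho_{BY}$ is the corresponding mixture, and a local measurement on $E$ prepares the two output states on $BEY$ with these probabilities. Concavity of conditional entropy and monotonicity of squashed entanglement give

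$$\Psi(\phi)\le p_0\Psi(\phi^0)+p_1\Psi(\phi^1).$$

On $\phi^0$, the systems $B$ and $E$ share $3m-1$ ebits, and $B$ has one further qubit. Hence $H(B|Y)\ge3m-2$ and $E_{sq}(E;BY)\ge3m-1$, so $\Psi(\phi^0)\le(1-\mu)+\mu=1$. We have already shown that $\Psi(\phi^1)\le\mu(7m+2)$. ∎
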